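# A SHORT PROOF OF STUTE'S INVARIANCE PRINCIPLE FOR CONDITIONAL EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

> Stute's invariance principle for the rank-based kernel estimate of a conditional distribution function is given a short proof, whose main estimates are Doob's inequality and a binomial variance. For i.i.d. data with uniform marginals, the proof applies at almost every point at which the conditional distribution function is continuous. It covers all compactly supported Lipschitz probability kernels and all bandwidths with $a_n\to0$ and $na_n\to\infty$. These conditions are weaker than the original ones.

*Key words and phrases.* Conditional empirical process, nearest neighbors, invariance principle, maximal inequality.

## 1. Introduction and main results

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\dots$ of a random vector $(X,Y)$ in $[0,1]\times[0,1]^d$ whose distribution function $H$ has uniform marginals. Fix a regular conditional distribution $\mu_x$ of $Y$ given $X=x$, and put $m(\mathbf y|x)=\mu_x([\mathbf 0,\mathbf y])$. Let $F_n$ be the empirical distribution function of $X_1,\dots,X_n$. Given a probability density $K$ and a bandwidth $a_n>0$, one estimates $m(\cdot|x_0)$ by

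$$m_n(\mathbf y|x_0)=\frac1{na_n}\sum_{i=1}^n 1_{\{Y_i\le \mathbf y\}}\,K\Big(\frac{F_n(x_0)-F_n(X_i)}{a_n}\Big).$$

These weights go back to Yang (1981) and Stute (1984b). The process to be studied is

$$\beta_n(\mathbf y)=(na_n)^{1/2}\big[m_n(\mathbf y|x_0)-\overline m_n(\mathbf y|x_0)\big],\qquad \mathbf y\in[0,1]^d,$$

where

$$\overline m_n(\mathbf y|x_0)=\frac1{a_n}\int_0^1 m(\mathbf y|x)\,K\Big(\frac{x_0-x}{a_n}\Big)\,dx .$$

Theorem 1 of Stute (1986) says that, for almost all $x_0$, $\beta_n$ converges in distribution to a tied-down Brownian sheet. It requires a twice continuously differentiable kernel with bounded support, bandwidths with $a_n\to0$ and $na_n^3\to\infty$, and the following condition.

**Assumption (A).** Uniformly for $x$ near $x_0$, the modulus of continuity of $m(\cdot|x)$ at scale $\delta$ is $o(1/\ln\delta^{-1})$ as $\delta\to0$.

Stute takes the finite-dimensional limits and two remainder estimates from Stute (1984b). His tightness proof uses a local version of the exponential oscillation bound of Stute (1984a), the Dvoretzky–Kiefer–Wolfowitz inequality, integration by parts and a second-order expansion of $K$.

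Horváth and Yandell (1988) later obtained approximations and a functional law of the iterated logarithm for conditional empirical processes. Einmahl and Mason (1997) proved a central limit theorem and a strong approximation for local empirical processes indexed by functions. Portier (2021) treated equal nearest-neighbor weights, multivariate $X$ and general function classes by means of a bracketing central limit theorem, with continuity assumptions in $x$ and a random centering. I know of no second proof of Stute's theorem under its own hypotheses, which combine a nonrandom centering with no smoothness in $x$.

The proof below uses none of these results. It needs no chaining, entropy bound, exponential inequality or expansion of $K$, and it gives a stronger statement. Write $\kappa=\int K^2(u)\,du$, and let $D[0,1]^d$ carry the Skorokhod topology.

**Theorem 1.** *Let $H$ have uniform marginals. There is a Lebesgue null set $\mathcal N$, depending only on $m$, with the following property. Suppose that*

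- *$x_0\in(0,1)\setminus\mathcal N$ and $m(\cdot|x_0)$ is continuous;*
- *$K$ is a Lipschitz probability density on $\mathbb R$ with bounded support;*
- *$a_n\to0$ and $na_n\to\infty$.*

*Then $\beta_n\to B_0$ in distribution in $D[0,1]^d$. The limit is a centered Gaussian process whose paths are continuous and vanish on the lower boundary of $[0,1]^d$, and*

$$\operatorname{cov}\big(B_0(\mathbf y_1),B_0(\mathbf y_2)\big)=\kappa\,\big[m(\mathbf y_1\wedge\mathbf y_2|x_0)-m(\mathbf y_1|x_0)\,m(\mathbf y_2|x_0)\big].$$

This contains Stute's theorem: (A) makes $m(\cdot|x_0)$ continuous, his kernels are Lipschitz, and his bandwidths satisfy $na_n\to\infty$. The last condition cannot be relaxed. Indeed $\beta_n\ge-(na_n)^{1/2}$, whereas $B_0(\mathbf y)$ is a nondegenerate normal variable when $m(\mathbf y|x_0)=1/2$.

As in Stute (1986), smoothness in $x$ allows centering at $m$ itself.

**Assumption (B).** On a fixed neighborhood of $x_0$, the functions $m(\mathbf y|\cdot)$ have continuous second derivatives, bounded by a constant that does not depend on $\mathbf y$.

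**Corollary 2.** *In addition to the hypotheses of Theorem 1, suppose that (B) holds, $\int uK(u)\,du=0$ and $na_n^5\to0$. Then $(na_n)^{1/2}[m_n(\cdot|x_0)-m(\cdot|x_0)]\to B_0$ in distribution.*

**Proof.** For large $n$, Taylor's formula gives, uniformly in $\mathbf y$,

$$\overline m_n(\mathbf y|x_0)-m(\mathbf y|x_0)=\int\big[m(\mathbf y|x_0-a_nu)-m(\mathbf y|x_0)\big]K(u)\,du=O(a_n^2).\qquad\square$$

## 2. The normalized process

The total mass of $m_n(\cdot|x_0)$ is $m_n(\mathbf 1|x_0)$, where $\mathbf 1=(1,\dots,1)$. When this mass is positive, dividing by it gives a distribution function $m_n^*(\cdot|x_0)$, and for large $n$

$$(na_n)^{1/2}\sup_{\mathbf y}\big|m_n^*(\mathbf y|x_0)-m_n(\mathbf y|x_0)\big|=(na_n)^{1/2}\big|m_n(\mathbf 1|x_0)-1\big|=|\beta_n(\mathbf 1)| .$$

Under the hypotheses of Theorem 1, the right side tends to $0$ in probability because $B_0(\mathbf 1)=0$. Thus Theorem 1 and Corollary 2 also hold for $m_n^*$, as Stute observed under his conditions.

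## 3. Lemmas and proofs

The plan is to prove a limit theorem for the sum of independent terms obtained by replacing $F_n$ with the identity (Lemma 5). Restoring $F_n$ then merely ties this process down at $\mathbf 1$ (Lemma 6). One maximal inequality (Lemma 4) serves for both steps.

The outside results used are Lebesgue's differentiation theorem, the Lindeberg central limit theorem and the following two standard facts.

*Doob's inequality.* A nonnegative submartingale $Z_1,\dots,Z_n$ satisfies $\mathbb E\max_kZ_k^4\le(4/3)^4\,\mathbb EZ_n^4$.

*The convergence criterion.* Put $w(f,\delta)=\sup\{|f(\mathbf y)-f(\mathbf y')|:\max_j|y_j-y_j'|\le\delta\}$. Let $U_n$ be random elements of $D[0,1]^d$ whose finite-dimensional distributions converge, and suppose that

$$\lim_{k\to\infty}\limsup_{n\to\infty}\mathbb P\big(w(U_n,1/k)>\rho\big)=0\qquad\text{for all }\rho>0 .$$

Then $U_n$ converges in distribution to a process with continuous paths and the limiting finite-dimensional distributions. See Billingsley (1968, Section 15) for $d=1$ and Neuhaus (1971) for general $d$. Stute's proof starts from the same criterion.

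Let $\mathcal N$ be the set of $x\in(0,1)$ such that either $\mu_x((0,1]^d)<1$, or $x$ is not a Lebesgue point of $m(\mathbf q|\cdot)$ for some $\mathbf q\in\mathbb Q^d\cap[0,1]^d$. This is a null set. From now on the hypotheses of Theorem 1 are in force. Abbreviate

$$a=a_n,\qquad N=na_n,\qquad m_0=m(\cdot|x_0),\qquad \|f\|=\sup_{\mathbf y}|f(\mathbf y)| .$$

By right-continuity, all suprema below can be taken over rational points, so they are measurable. Choose $L$ such that $K=0$ outside $(-L,L)$, and take $n$ so large that $N\ge1$ and $[x_0-2La,x_0+2La]\subset(0,1)$.

**Lemma 3.** *The function $\Delta(x)=\|m(\cdot|x)-m_0\|$ satisfies $h^{-1}\int_{x_0-h}^{x_0+h}\Delta(x)\,dx\to0$ as $h\downarrow0$.*

**Proof.** Let $\varepsilon>0$. Since $m_0$ is uniformly continuous, there is a finite rational grid $\Gamma$ such that each $\mathbf y$ satisfies $\mathbf q\le\mathbf y\le\mathbf q'$ for some $\mathbf q,\mathbf q'\in\Gamma$ with $m_0(\mathbf q')-m_0(\mathbf q)\le\varepsilon$. By monotonicity,

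$$\Delta(x)\le\varepsilon+\sum_{\mathbf q\in\Gamma}|m(\mathbf q|x)-m(\mathbf q|x_0)| .$$

As $x_0\notin\mathcal N$, the upper limit in question is at most $2\varepsilon$. $\square$

The next lemma combines two known devices. Symmetrizing and then ordering the observations is a classical way to bound weighted empirical processes on the line; see Marcus and Zinn (1984). Applying a maximal inequality one coordinate at a time goes back to Wichura (1969).

**Lemma 4.** *Let $(V_i,Y_i)$, $1\le i\le n$, be any independent random vectors in $\mathbb R\times[0,1]^d$, not necessarily identically distributed, with $V_i$ bounded. Put $\xi_i(\mathbf y)=V_i1_{\{Y_i\le\mathbf y\}}$. Then, with $C_d=48(4/3)^{4d}$,*

$$\mathbb E\Big\|\sum_i(\xi_i-\mathbb E\xi_i)\Big\|^4\le C_d\,\mathbb E\Big(\sum_iV_i^2\Big)^2 .$$

**Proof.** Let $(\xi_i')$ be an independent copy of $(\xi_i)$, and let $\sigma_i$ be independent fair signs, independent of both. Jensen's inequality, symmetry and the triangle inequality give

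$$\mathbb E\Big\|\sum_i(\xi_i-\mathbb E\xi_i)\Big\|^4\le\mathbb E\Big\|\sum_i(\xi_i-\xi_i')\Big\|^4=\mathbb E\Big\|\sum_i\sigma_i(\xi_i-\xi_i')\Big\|^4\le16\,\mathbb E\Big\|\sum_i\sigma_i\xi_i\Big\|^4 .$$

Now hold all $(V_i,Y_i)$ fixed and write $\mathbb E_\sigma$ for expectation over the signs. With $Y_i=(Y_i^1,\dots,Y_i^d)$, put

$$M_j=\sup_{\mathbf y}\Big|\sum_i\sigma_iV_i\prod_{l\le j}1_{\{Y_i^l\le y_l\}}\Big|,\qquad0\le j\le d .$$

For a given $j\ge1$, relabel so that $Y_1^j\le\dots\le Y_n^j$. Every set $\{i:Y_i^j\le y_j\}$ is then an initial segment, so $M_j\le\max_{k\le n}Z_k$, where

$$Z_k=\sup_{\mathbf y}\Big|\sum_{i\le k}\sigma_iV_i\prod_{l<j}1_{\{Y_i^l\le y_l\}}\Big| .$$

The sequence $(Z_k)$ is a maximum of finitely many absolute values of martingales in the filtration of the signs. It is therefore a submartingale, and $Z_n=M_{j-1}$. Doob's inequality yields $\mathbb E_\sigma M_j^4\le(4/3)^4\,\mathbb E_\sigma M_{j-1}^4$. Finally, $M_d=\|\sum_i\sigma_i\xi_i\|$ and

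$$\mathbb E_\sigma M_0^4=\mathbb E_\sigma\Big(\sum_i\sigma_iV_i\Big)^4\le3\Big(\sum_iV_i^2\Big)^2.\qquad\square$$

Returning to the sample, define

$$T_i=\frac{x_0-X_i}{a},\qquad b_i=N^{-1/2}K(T_i),\qquad U_n(\mathbf y)=\sum_{i=1}^n\big(b_i1_{\{Y_i\le\mathbf y\}}-\mathbb E\,b_i1_{\{Y_i\le\mathbf y\}}\big).$$

The expectations subtracted here add up to $N^{1/2}\,\overline m_n(\mathbf y|x_0)$.

**Lemma 5.** *$U_n\to W$ in distribution, where $W$ is a centered Gaussian process with continuous paths and covariance $\kappa\,m_0(\mathbf y_1\wedge\mathbf y_2)$.*

**Proof.** We have $n(\mathbb Eb_1)^2=a\to0$ and $n\mathbb Eb_1^4=N^{-1}\int K^4\to0$. By Lemma 3,

$$n\,\mathbb E\,b_1^21_{\{Y_1\le\mathbf y\}}=\frac1a\int_0^1K^2\Big(\frac{x_0-x}a\Big)m(\mathbf y|x)\,dx\to\kappa\,m_0(\mathbf y).\tag{1}$$

So the covariances converge as stated. The summands of $U_n$ are independent, centered and uniformly $O(N^{-1/2})$, so Lindeberg's theorem gives the finite-dimensional limits.

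Next fix $k$ and consider the $dk$ slabs

$$S=\{\mathbf u\in[0,1]^d:(l-1)/k<u_j\le l/k\},\qquad1\le j\le d,\quad1\le l\le k .$$

Define $U_n^S$ like $U_n$, with $b_i1_S(Y_i)$ in place of $b_i$. Suppose that $\mathbf y$ and $\mathbf y'$ differ in one coordinate only, and by at most $1/k$. Then the symmetric difference of $[\mathbf 0,\mathbf y]$ and $[\mathbf 0,\mathbf y']$ is covered by at most two disjoint slabs, and $U_n(\mathbf y)-U_n(\mathbf y')$ is the sum of $U_n^S(\mathbf y)-U_n^S(\mathbf y')$ over these slabs. Changing one coordinate at a time, we get

$$w(U_n,1/k)\le4d\,\max_S\|U_n^S\| .$$

Each slab is the difference of two nested boxes $[\mathbf 0,\mathbf y]$. Hence Lemma 4 and (1) give

$$\mathbb E\|U_n^S\|^4\le C_d\Big[\big(n\,\mathbb E\,b_1^21_S(Y_1)\big)^2+n\,\mathbb Eb_1^4\Big]\to C_d\,\kappa^2\mu_{x_0}(S)^2 .$$

Since $\sum_S\mu_{x_0}(S)\le d$, summing over the slabs yields

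$$\limsup_{n\to\infty}\mathbb E\,w(U_n,1/k)^4\le(4d)^4\,C_d\,\kappa^2\,d\,\max_S\mu_{x_0}(S).\tag{2}$$

The right side tends to $0$ as $k\to\infty$, because $m_0$ is uniformly continuous. Markov's inequality and the convergence criterion finish the proof. $\square$

The correction term in the last lemma already appears at the end of Stute's proof, where it comes from expanding $K$ and integrating by parts. Here it is read off from the fact that the rank weights add up to almost exactly one.

**Lemma 6.** *$\|\beta_n-U_n+m_0\,U_n(\mathbf 1)\|\to0$ in probability.*

**Proof.** Put

$$\hat T_i=\frac{F_n(x_0)-F_n(X_i)}a,\qquad J_i=1_{\{|T_i|\le2L\}},\qquad r_i=N^{-1/2}J_i\big[K(\hat T_i)-K(T_i)\big].$$

Let $\Omega_n$ be the event that $X_1,\dots,X_n$ are distinct and that each of the intervals $(x_0-2La,x_0]$ and $(x_0,x_0+2La]$ contains more than $LN$ of them. Both counts are binomial with mean $2LN$, so $\mathbb P(\Omega_n^c)\le4/(LN)\to0$ by Chebyshev's inequality.

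On $\Omega_n$, $|T_i|>2L$ implies $|\hat T_i|>L$, and then $K(\hat T_i)=K(T_i)=0$. Therefore, on $\Omega_n$,

$$\beta_n(\mathbf y)=U_n(\mathbf y)+\sum_ir_i1_{\{Y_i\le\mathbf y\}} .$$

Subtracting $m_0(\mathbf y)$ times the same identity at $\mathbf 1$ gives

$$\beta_n-U_n+m_0\,U_n(\mathbf 1)=m_0\,\beta_n(\mathbf 1)+R_n+R_n'\qquad\text{on }\Omega_n,\tag{3}$$

where

$$R_n(\mathbf y)=\sum_ir_i\big[1_{\{Y_i\le\mathbf y\}}-m(\mathbf y|X_i)\big],\qquad R_n'(\mathbf y)=\sum_ir_i\big[m(\mathbf y|X_i)-m_0(\mathbf y)\big].$$

Consider first $\beta_n(\mathbf 1)$, and let $\nu=nF_n(x_0)$. On $\Omega_n$ the numbers $N\hat T_i$ are $\nu-1,\dots,\nu-n$ in some order. They include every integer in $(-LN,LN)$, since $\nu>LN$ and $n-\nu>LN$. Thus $m_n(\mathbf 1|x_0)$ is a nonrandom Riemann sum of the Lipschitz function $K$:

$$m_n(\mathbf 1|x_0)=N^{-1}\sum_{l\in\mathbb Z}K(l/N)=1+O(N^{-1}).$$

As $\overline m_n(\mathbf 1|x_0)=1$, we have $\beta_n(\mathbf 1)=O(N^{-1/2})$ on $\Omega_n$.

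The terms $R_n$ and $R_n'$ are estimated on the whole probability space. Condition on $X_i=x$ and put $p=|x-x_0|$. Then $N|T_i|=np$, while $N|\hat T_i|$ is $1_{\{x>x_0\}}$ plus a binomial $(n-1,p)$ variable. Moreover $T_i\hat T_i\ge0$. Hence

$$N^2\,\mathbb E\big[(\hat T_i-T_i)^2\,\big|\,X_i=x\big]=(n-1)p(1-p)+\big(1_{\{x>x_0\}}-p\big)^2\le np+1 .$$

If $J_i=1$, then $np\le2LN$. With $c=(2L+1)^{1/2}\operatorname{Lip}(K)$, it follows that

$$\mathbb E\big[r_i^2\,\big|\,X_i\big]\le c^2N^{-2}J_i .\tag{4}$$

Given $X_1,\dots,X_n$, the $r_i$ are constants and the $Y_i$ are independent with laws $\mu_{X_i}$. Apply Lemma 4 conditionally with $V_i=r_i$, and use the Cauchy–Schwarz inequality to pass from the fourth conditional moment to the second. Since $n\mathbb EJ_1=4LN$, (4) gives

$$\mathbb E\|R_n\|^2\le C_d^{1/2}\sum_i\mathbb Er_i^2\le4Lc^2C_d^{1/2}N^{-1}\to0 .$$

Finally, (4) implies $\mathbb E[\,|r_i|\mid X_i]\le cN^{-1}J_i$. So, by Lemma 3,

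$$\mathbb E\|R_n'\|\le\sum_i\mathbb E\,|r_i|\Delta(X_i)\le\frac ca\int_{x_0-2La}^{x_0+2La}\Delta(x)\,dx\to0 .$$

Together with (3) and $\mathbb P(\Omega_n)\to1$, these three bounds prove the lemma. $\square$

**Proof of Theorem 1.** Skorokhod convergence to a continuous function is uniform, so the map $f\mapsto f-m_0f(\mathbf 1)$ on $D[0,1]^d$ is continuous at every continuous $f$. By Lemmas 5 and 6,

$$\beta_n\to B_0:=W-m_0\,W(\mathbf 1)\qquad\text{in distribution}.$$

This process is centered and Gaussian, with continuous paths. Since $m_0(\mathbf 1)=1$, its covariance is $\kappa[m_0(\mathbf y_1\wedge\mathbf y_2)-m_0(\mathbf y_1)m_0(\mathbf y_2)]$. On the lower boundary $m_0=0$, because $x_0\notin\mathcal N$. So $B_0$ almost surely vanishes on a countable dense subset of that boundary, and by continuity on all of it. $\square$

## 4. Concluding remark

Two features account for the simplification. First, the logarithm in (A) pays for a factor $\delta^{-d}$ in a union bound. In (2), each slab instead contributes the square of its own mass, and the masses have a bounded sum. Continuity of $m(\cdot|x_0)$ is therefore enough.

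Second, the effect of the ranks never has to be computed. By (4), the $O(N)$ relevant weights each change by $O(N^{-1})$ in the $L^2$ sense, so their total effect is of order one. After the subtraction in (3), these changes multiply only terms that are conditionally centered or small on average. A Lipschitz bound on $K$ and the condition $na_n\to\infty$ then suffice.
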